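# Margin maximization turns fixed kernels into universal learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-loss lower bounds for kernel methods are a main theoretical argument that "grokking" requires feature learning. We show that when there are many classes and success is measured by accuracy, a fixed kernel can imitate any learning algorithm. Take a learner on $p$ classes that uses $n$ examples and is computed by a circuit of size $s$ and depth $D$. We construct a data-independent multi-output kernel on which gradient descent with unregularized cross-entropy reproduces its predictions from $\tilde O(n+D+s/p)$ examples. Hence every efficiently learnable family of maps on $d$-bit strings is learned by a fixed kernel from $\mathrm{poly}(d)$ examples, even when non-trivial square loss requires $\Omega(2^d)$. A second simulation theorem covers ordinary linear probes on frozen features. One such probe groks the table of every group of order $p$ from $p^{3/2+\alpha}$ examples in polynomially many steps, for any fixed $\alpha>0$. The kernels are engineered, and are not those of standard networks.

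## 1 Introduction

Networks trained on part of a modular arithmetic table can fit it quickly and predict the missing entries only much later (Power et al., 2022). A leading explanation is that training starts in the kernel regime, where generalization is impossible, and succeeds once the features move.

Kumar et al. (2024) and Lyu et al. (2024) developed this explanation for several tasks. Mallinar et al. (2025) observed grokking in kernel machines whose kernel is updated from the data. Xu et al. (2026) proved delayed generalization in ridge regression, and Kam et al. (2026) studied frozen Fourier features that encode the residues. Closest to this paper, Mohamadi et al. (2023; 2024) proved that networks with large $\ell_\infty$-normalized margin classify addition modulo $p$ from $\tilde O(p^{5/3})$ examples, whereas permutation-equivariant kernel methods need $\Omega(p^2)$. Their upper bound concerns accuracy and their lower bound concerns square loss, a difference noted in the 2024 paper. Kamath et al. (2020) showed that extending dimension-based kernel lower bounds to binary zero-one loss would settle an open problem in circuit complexity.

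We ask which problems a fixed kernel can learn to classify. With many classes, the answer includes every problem that has a small enough learning circuit. The reason is that the max-margin problem can execute the circuit, with each comparison between a training label and a wrong class serving as a gate. We prove this first for linearized multi-output networks. We then treat scalar kernels, which handle all classes identically and are much harder to program. Abbe & Sandon (2020) and Abbe et al. (2021) proved that gradient descent on specially designed nonlinear networks can emulate learning algorithms. Here the model is linear and the loss is convex. Encoding gates as convex constraints goes back to Dobkin et al. (1979); see also Amos & Kolter (2017). In our setting the constraints are selected by a random sample with unknown labels.

## 2 Setup

The target is a map $y:X\to[p]$ with $|X|\le p^2$, and $p$ is large. The training set $S$ contains each input independently with probability $q=m/|X|\le1/2$. The model is

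$$f(\theta;x)=\Psi(x)\theta\in\mathbb R^p,\tag{1}$$

where $\Psi$ may be random but is independent of $S$ and $y$. This is the form of a linearized network, and $\Psi(x)\Psi(x')^\top$ is its *multi-output kernel*. A *linear probe* is the special case $f(\theta;x)=\theta\phi(x)$ with $\theta$ a matrix. It has the *scalar kernel* $K(x,x')=\langle\phi(x),\phi(x')\rangle$.

We minimize the summed cross-entropy $\mathcal L$ by normalized gradient descent, the update used by Mohamadi et al. (2023):

$$\theta_0=0,\qquad \theta_{t+1}=\theta_t-\lambda\,\nabla\mathcal L(\theta_t)/\|\nabla\mathcal L(\theta_t)\|_2.\tag{2}$$

Let $\mathrm{err}(\theta)$ be the fraction of inputs whose label is not the unique largest logit.

A table $y:[p]^2\to[p]$ is *balanced* if every class has $p$ inputs. It is a *group table* if it becomes the multiplication table of a group after its rows, columns and labels are renamed by three bijections. These bijections are unknown to the learner. The notation $\tilde O$ hides powers of $\log p$.

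## 3 Generalization Bounds

**Theorem 1** (Informal version of Theorem 12). *Suppose a circuit of size $s$ and depth $D$ reads about $n$ random examples and outputs a table of predictions with expected error $\eta$. There is a multi-output kernel, depending only on the circuit and $m$, for which (2) eventually has expected error at most*

$$\eta+\tilde O\Big(\frac{n+D+s/p}{m}+\frac1p\Big).$$

No structure is assumed of the target. The circuit size is divided by the number of classes, which has the following consequences.

**Corollary 2.**

*(a) Suppose a family of maps $\{0,1\}^d\to\{0,1\}^d$ is learnable in time $\mathrm{poly}(d)$, with expected error $\eta$ under the uniform distribution. Then one multi-output kernel learns all its members with expected error at most $\eta+\mathrm{poly}(d)/m$.*

*(b) For prime $p$, one multi-output kernel learns every relabeling of addition modulo $p$ with expected error $\tilde O(p/m)$. Its law is invariant under permutations of rows, columns and labels.*

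The sample size in (b) is optimal up to logarithms, since label-equivariant learners need $\Omega(p)$ examples (Huang & Li, 2025).

A multi-output kernel can wire one class to another. A scalar kernel cannot, yet simulation remains possible.

**Theorem 3** (Informal version of Theorem 14). *Consider a family of balanced tables. Suppose a threshold circuit with $s$ gates, depth $D$ and fan-in $p^\epsilon$ can list any requested class from a random sample. Then a linear probe learns the family with expected error $\tilde O(p^{-\epsilon})$, using $O(p^{7\epsilon}s)$ examples and $p^{O(D^2)}$ steps.*

**Corollary 4.** *Fix $\alpha\in(0,1/2)$ and let $p^{3/2+\alpha}\le m\le p^2/2$. There is a random feature map of dimension $O(p^2)$, with law invariant under row and column permutations, whose linear probe learns every group table of order $p$. It reaches expected error $p^{-\Omega(\alpha)}$ in $p^{O_\alpha(1)}$ steps.*

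For $\alpha<1/6$, these frozen features use fewer examples than the $p^{5/3}$ guarantee for trained networks. The proofs are in Appendix C.

## 4 *Why* can frozen features grok?

Let $q_{\min}(\theta)$ be the smallest gap on $S$ between the correct logit and another logit. Gradient descent approaches the direction of

$$\theta^*=\arg\min\{\|\theta\|_2^2: q_{\min}(\theta)\ge1\}.\tag{3}$$

The basic gate is the observation that minimizing $g^2$ subject to $g\ge\ell$ gives $g=\max(\ell,0)$. We give later gates larger features, so their weights are cheap and barely affect earlier gates. A small fraction of the training set then runs the learner, and its result sets the logits of the other inputs.

Early gradient steps do not see this computation, because they weight all wrong classes almost equally. They only memorize.

**Theorem 5.** *For the probe and step size of Theorem 14, fix an input $x$. Conditional on $x\in S$, with probability $1-\tilde O(p^{-\epsilon})$ it is classified correctly at every step $1\le t\le\lambda^{-1/2}$. Conditional on $x\notin S$, with probability $1-\tilde O(p^{-\epsilon})$ it is misclassified at every such step.*

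Generalization holds at all steps $t\ge\lambda^{-2}$. So this model overfits and then generalizes while its kernel stays constant. Its square loss remains trivial throughout.

**Proposition 6.** *Let $L^*$ be the smallest population square loss $\mathbb E_x\|f(x)-e_{y(x)}\|_2^2$ among predictors in the kernel span of $S$. The zero predictor has loss $1$.*

*(a) For the probe of Corollary 4, $\mathbb EL^*\ge1-\frac1p-\frac m{p(p-1)}$.*

*(b) For a uniformly random affine map of $\mathbb F_2^d$ and any multi-output kernel, $\mathbb EL^*\ge1-(m+1)2^{-d}$.*

Gaussian elimination learns affine maps. Corollary 2(a) and Proposition 6(b) therefore give an exponential gap between the sample sizes needed for accuracy and for square loss. Theorem 5 and Proposition 6 are proved in Appendix D.

## 5 Discussion

A constant kernel, permutation symmetry and a square-loss lower bound do not together prevent grokking. An accuracy lower bound that covers all kernels must also rule out small learning circuits for the task.

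Our kernels are random and have widely separated scales, and the step size is very small. Their symmetry holds in law, rather than for each realization as in Definition 13 of Mohamadi et al. (2023). Corollary 2 bounds the number of examples but does not give efficient training, and the error in our results is small rather than zero. The tangent kernels of standard networks may well fail to generalize, but a proof must use more about them than their symmetry in law. For scalar kernels on modular addition, the optimal sample exponent remains open between $1$ and $3/2$.

## A Training Dynamics

**Notation.** We write $L=\lceil\log^3p\rceil$, $t_+=\max(t,0)$, and $\mathbf 1$ for the all-ones vector. An event holds *with overwhelming probability* if it fails with probability $p^{-\omega(1)}$.

The next lemma uses the standard smoothed-margin argument (see Ji & Telgarsky, 2021).

**Lemma 7.** *Suppose $S\neq\emptyset$, $\|\theta^*\|_2\le2p$, and $\|\Psi(x)\|_{\rm op}\le R$ for all $x$, where $R\ge1$. If $\lambda\le(pR)^{-10}$ and $t\ge\lambda^{-2}$, then $q_{\min}(\theta_t)>0$. Moreover, every logit of $\bar\theta=\theta_t/q_{\min}(\theta_t)$ is within $1$ of the corresponding logit of $\theta^*$.*

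*Proof.* Expanding the product that defines $e^{\mathcal L}$ gives

$$F(\theta):=\log(e^{\mathcal L(\theta)}-1)=\log\sum_{c}e^{-\langle\theta,Z_c\rangle},\qquad Z_c=\sum_{x\in S}\Psi(x)^\top(e_{y(x)}-e_{c(x)}),$$

where $c$ ranges over the incorrect labelings of $S$. The gradients of $F$ and $\mathcal L$ have the same direction.

Put $\gamma=1/\|\theta^*\|_2$. Since $\langle\theta^*,Z_c\rangle\ge1$, we have $\|\nabla F\|_2\ge\gamma$. Since $\|Z_c\|_2\le\sqrt2p^2R$, we have $\nabla^2F\preceq2p^4R^2I$. Each step thus lowers $F$ by at least $\lambda\gamma-\lambda^2p^4R^2$. Also $F(0)\le p^3$, $q_{\min}\ge-F$ and $\|\theta_t\|_2\le\lambda t$. Hence

$$q_{\min}(\theta_t)/\|\theta_t\|_2\ge\gamma(1-4\lambda p^5R^2).$$

The point $\bar\theta$ is feasible for (3), so $\|\bar\theta-\theta^*\|_2^2\le\|\bar\theta\|_2^2-\|\theta^*\|_2^2=O(\lambda p^7R^2)\le R^{-2}$. ∎

## B Construction

### B.1 The max-margin solution executes programs

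For nonempty $Y\subseteq[p]$ and $\ell\in\mathbb R^p$, define

$$\psi(\tau)_c=\begin{cases}\ell_c-\tau&c\in Y,\\(\ell_c-\tau)_+&c\notin Y,\end{cases}\qquad\sigma(\tau)=\sum_c\psi(\tau)_c.$$

The strictly decreasing function $\sigma$ has a unique zero, which we call the *threshold*. Let $\Phi_Y(\ell)$ be $\psi$ at the threshold. The threshold is monotone in $\ell$ and shifts by $t$ when $t\mathbf 1$ is added to $\ell$. Consequently $\Phi_Y$ is $2$-Lipschitz in $\ell_\infty$ and is unaffected by adding multiples of $\mathbf1$. It is also positively homogeneous.

**Definition 8.** A *program* of depth $\Delta$ partitions $X$ into *sensors*, *blocks* $X_b$ with depths $d_b\in[\Delta]$, and *ordinary inputs*. Write $Y_b=y(S\cap X_b)$.

- A sensor $x$ has value $\xi_x=1[x\in S]\,(e_{y(x)}-\mathbf 1/p)$.
- Block $b$ has value $h_b=\Phi_{Y_b}(\ell_b(\xi,h))$. Here $\ell_b$ is a fixed linear function of the sensor values and the values of shallower blocks.
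- An ordinary input $x$ has output $o_x(\xi,h)\in\mathbb R^p$, also a fixed linear function.

In each coordinate of these linear functions, the absolute coefficients sum to at most $p^5$. The program is *scalar* if the functions are linear combinations of the values with scalar coefficients.

**Lemma 9.** *Each program determines a model (1), which is a linear probe if the program is scalar, with the following property. Suppose $S$ meets every block, $\lambda\le p^{-C\Delta^2}$ for an absolute constant $C$, and $t\ge\lambda^{-2}$. Then $\theta_t$ classifies $S$ correctly. On each ordinary $x\notin S$ where one coordinate of $o_x$ exceeds all others by at least $1$, it predicts that coordinate.*

*Proof.* Put $Q=p^{20\Delta}$, $\Lambda=Q^2$ and $M=Q^5$. The parameter $\theta$ consists of the following vectors in $\mathbb R^p$: a vector $u_x$ for each non-ordinary input, $M^{-d_b}g_b$ for each block, and $M^{-\Delta-1}v_x$ for each ordinary input. With $r_b=\ell_b(\Lambda u,g)-g_b$, define

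$$f(\theta;x)=\begin{cases}u_x&x\text{ a sensor},\\u_x+r_b&x\in X_b,\\z_x:=v_x+o_x(\Lambda u,g)&x\text{ ordinary}.\end{cases}\tag{4}$$

This is linear in $\theta$, and we may take $R=M^{\Delta+2}$.

Use $(u,r,z)$ as free variables, which is a triangular change of coordinates. Each of the at most $p^3$ coordinates of $(g,v)$ is a linear form in $(\Lambda u,r,z)$ with absolute coefficient sum at most $Q$. Setting $r=0$ and all $u_x,z_x$ equal to $e_{y(x)}$ is feasible and has $\|\theta\|_2^2\le p^2+1$. Thus $\|\theta^*\|_2\le2p$, and all entries of $u$ at the optimum are at most $2p$ in absolute value.

At the optimum, let $\Gamma=\|(g,v)\|_\infty$ and $\zeta=2p^4Q\Lambda^2\Gamma/M^2\le\Gamma/Q^4$.

*Sensors.* The gradient of $\frac12\|\theta\|_2^2$ in a sensor's $u_x$ is $u_x+e$, with $\|e\|_2\le\zeta/\Lambda$. So $u_x$ is the projection of $-e$ onto its constraint set. The projection of $0$ is $\xi_x$, whence $\Lambda\|u_x-\xi_x\|_\infty\le\zeta$.

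*Blocks.* Fix a block, drop its index, and write $\ell=g+r$ and $\tau=\max_cr_c$. The derivative of the objective in $r_c$ is $M^{-2d}(-g_c+e_c)$, where the contribution $e_c$ of deeper variables satisfies $|e_c|\le\zeta$.

If $c\in Y$, a margin constraint gives $r_c\ge\tau-4p$. Hence $|g_c-(\ell_c-\tau)|\le4p$.

If $c\notin Y$, lowering $r_c$ preserves feasibility, so $g_c\ge-\zeta$. Every correct training logit in the block is at least $\tau-6p$. Therefore, if $r_c<\tau-9p$, all constraints involving $r_c$ are slack and $|g_c|\le\zeta$. It follows that

$$|g_c-(\ell_c-\tau)_+|=|\min(g_c,\tau-r_c)|\le9p+\zeta.$$

Moving $r$ along $\mathbf1$ preserves feasibility, so $|\sum_cg_c|\le p\zeta$. Thus $|\sigma(\tau)|\le p(9p+2\zeta)$. All coordinates of $\psi$ are nonincreasing, so $\|\psi(\tau)-\Phi_Y(\ell)\|_1=|\sigma(\tau)|$. We conclude that

$$\|g-\Phi_Y(\ell)\|_\infty\le27p^2(1+\zeta).$$

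*Propagation.* Induction on depth gives $\|g_b-\Lambda h_b\|_\infty\le(3p^5)^{d_b}(1+\zeta)$, and therefore

$$\|o_x(\Lambda u,g)-\Lambda o_x(\xi,h)\|_\infty\le Q(1+\zeta).$$

The exact values and outputs have entries bounded by $Q$. The vector $v_x$ vanishes off $S$. On $S$ it has norm at most $2\|o_x(\Lambda u,g)\|_\infty+1$, since raising the correct coordinate by this amount is feasible. Thus $\Gamma\le3Q(\Lambda+1+\zeta)$, which together with $\zeta\le\Gamma/Q^4$ forces $\zeta\le1$.

On unseen ordinary inputs, the optimal logits are therefore within $2Q$ of $Q^2o_x(\xi,h)$. Lemma 7 completes the proof. ∎

### B.2 Assigning roles to inputs

Suppose we need $B$ blocks and random samples of rates $\beta_1,\dots,\beta_r$, where a sample of rate $\beta$ contains each input independently with probability $\beta$. Assume

$$\rho:=\frac{|X|\sum_i\beta_i+B\log^2p}{m}\le\frac12.$$

Assign roles independently across inputs and independently of $S$. An input becomes a sensor with nonempty tag set $I\subseteq[r]$ with probability $q^{-1}\prod_{i\in I}\beta_i\prod_{i\notin I}(1-\beta_i)$. It joins each given block with probability $(\log^2p)/m$. Otherwise it is ordinary, which has probability at least $1-\rho$.

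The sets $E_i$ of training sensors tagged $i$ are then independent samples of rates $\beta_i$. Summing the values of sensors tagged $i$ gives the vector of label counts of $E_i$, up to a multiple of $\mathbf1$. The same holds for the intersection of $E_i$ with any fixed set.

**Lemma 10.** *Give each block a set $\mathcal N_b$ of at least $p/8$ classes, and fix $O(B)$ ordered quadruples of distinct blocks. Suppose one of the following holds:*

- *the $\mathcal N_b$ are fixed, and block members have independent uniform labels;*
- *the $\mathcal N_b$ depend only on the $E_i$, the table is balanced, and $\rho=o(1)$.*

*Then with probability $1-\tilde O(1/p)$:*

*(G1) every $Y_b$ meets $\mathcal N_b$ and has at most $L$ elements;*

*(G2) in each quadruple, the first label set is disjoint from one of the other three.*

*Proof.* In the second case, condition on the $E_i$, whose union has size $o(p^2)$ with overwhelming probability. In both cases the remaining inputs are independent. Each block expects $\Theta(\log^2p)$ training points, and also $\Theta(\log^2p)$ with labels in $\mathcal N_b$. Chernoff bounds give (G1).

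Now condition on the first block of a quadruple. Any other block expects $\tilde O(1/p)$ training points sharing a label with it. Failure of (G2) requires three distinct such inputs, so it has probability $\tilde O(p^{-3})$. Finally, $B\le p^2$. ∎

To read a sample $E$ of expected size $n\ge\log^2p$, we use $n'=\lceil n\log^2p\rceil$ *bins*. Each bin contains each input independently with probability $1/n$. With overwhelming probability $|E|\le2n$, and then a given example is alone in a given bin with probability at least $1/(16n)$. So, with overwhelming probability:

*(G3) each bin has at most $L$ examples of $E$, and each example is alone in some bin.*

### B.3 Rectifiers

The threshold of $\Phi_Y$ depends on the data, and coordinates in $Y$ escape rectification. We now repair both defects. Working modulo $\mathbf1$, we represent a block's value by

$$\Phi'_Y(\ell)_c=\ell_c\ \ (c\in Y),\qquad\Phi'_Y(\ell)_c=\max(\ell_c,\tau)\ \ (c\notin Y).$$

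Suppose the program has a *mask* $N\in\{0,\dots,L\}^p$ whose support $\mathcal N$ has size between $p/8$ and $p/4$. Put

$$\mathcal A=[p]\setminus\mathcal N,\qquad\|\ell\|_*=\|\ell_{\mathcal A}\|_1+\|\ell_{\mathcal N}\|_\infty.$$

Assume (G1) with $\mathcal N_b=\mathcal N$, and (G2) for the quadruples used below. The parameters $\mu,\nu\ge1$ are always bounds fixed in advance.

**Lemma 11.** *The following maps use $O(1)$ blocks and scalar coefficients.*

*(a) A rectifier $\mathsf R$, for inputs with $\|\ell\|_*\le\nu$. Put $\delta=70L^3\nu/p$. For $c\in\mathcal A$, we have $\mathsf R(\ell)_c=\ell_c$ if $\ell_c\ge0$, and $\max(\ell_c,-\delta)\le\mathsf R(\ell)_c\le0$ otherwise. Also $\|\mathsf R(\ell)\|_*=\tilde O(\nu)$.*

*(b) A reset $\mathsf Z$, for inputs with $\ell_{\mathcal A}\ge0$, $\|\ell_{\mathcal A}\|_1\le\mu$ and $\|\ell\|_*\le\nu$, where $\mu\le\nu\le p/L^4$. It leaves $\mathcal A$ unchanged. On $\mathcal N$ its output lies in $[-13L\mu,0]$, and it is at least $-\tilde O(\mu/p)$ outside the label set of its last block.*

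*Proof.* We first bound one threshold. Suppose $\|\ell\|_*\le\nu$, $\sum_{c\in\mathcal A}(\ell_c)_+\le\mu\le\nu$, and $\ell\le\mu$ on $\mathcal N$. Feed $\ell-3\mu N$ to a block. Since $Y$ meets $\mathcal N$, we have $\sigma(0)\le\mu-2\mu<0$, so $\tau<0$. Also

$$0=\sigma(\tau)\ge\tfrac34p|\tau|-\nu-L(\nu+3\mu L).$$

Therefore

$$-7L^2\nu/p\le\tau<0.\tag{5}$$

(a) Use four blocks in series, subtracting $3\nu N$ before each. Before each subtraction the norm is at most $10L\nu$, so all thresholds lie in $[-\delta,0)$. On $\mathcal A$, nonnegative coordinates are unchanged, while negative ones stay negative and never decrease. By (G2), each class is outside one of the four label sets. That block raises its coordinate to at least $-\delta$.

(b) Use six blocks in series. Subtract $3\nu N$ before the first and $3\mu N$ before each of the others. By (5), all thresholds lie in $[-1,0)$. Apply (G2) to blocks two through five. Each coordinate in $\mathcal N$ is raised to at least $-1$ by one of them, so it leaves block five with value at least $-1-9L\mu$. Apply (5) to the last block with this improved bound. ∎

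## C Margin-Based Generalization Bounds

### C.1 Multi-output kernels

A *listing* of $E$ is a list of length $n'$ whose nonblank entries are exactly the labeled examples of $E$, with repetitions allowed. Inputs and labels have binary codes of length $O(\log p)$. We use label codes in which each bit takes each value at least twice.

A *learner* is a possibly random circuit of fan-in-two NOR gates that maps a listing to a table $X\to[p]$. Its size includes its inputs. Its error on $y$ is the worst error over listings of $E$, averaged over the circuit and a sample $E$ of expected size $n\ge\log^2p$.

**Theorem 12.** *For every learner of size $s$ and depth $D$, and every $m$, there is a random model (1) with the following property. Let $\lambda\le p^{-C(D+\log p)^2}$ for an absolute constant $C$. For every target on which the learner has error at most $\eta$,*

$$\mathbb E\sup_{t\ge\lambda^{-2}}\mathrm{err}(\theta_t)\le\eta+\tilde O\Big(\frac{n+D+s/p}m+\frac1p\Big).$$

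*Proof.* A multi-output model may permute the logits of each input separately. Do this uniformly at random for block members. Their labels, as seen by the program, are then independent and uniform, so Lemma 10 applies.

*A unit.* Request a sample $E_1$ of expected size $\log^2p$. For each sensor with this tag, choose a uniform class $c_x$, and put $\kappa=-p\sum_x(\xi_x)_{c_x}$. With probability $1-\tilde O(1/p)$, no example in $E_1$ has label $c_x$ and $\kappa=|E_1|\in[1,L]$. Let the mask equal $\kappa$ on a fixed set of $\lfloor p/4\rfloor$ classes and $0$ elsewhere.

*Gates.* Take up to $p/L^{10}$ numbers of absolute value at most $10L^3$. Place them in distinct coordinates of $\mathcal A$, put zeros elsewhere, and apply $\mathsf R$. Read each result relative to an unused coordinate of $\mathcal A$, which removes the multiple of $\mathbf1$. This computes an approximation $\mathsf r(t)$ of each positive part. It is exact for $t\ge0$ and lies in $[-\delta,0]$ otherwise, where $\delta=O(L^{-4})$.

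Represent bits by numbers within $\delta$ of $0$ or $\kappa$. The number

$$\mathsf r\big(\kappa-\mathsf r(4Lt-\kappa)\big)\tag{6}$$

represents true if $t\le1/(4L)$ and false if $t\ge1/2$. Taking $t$ to be the sum of two bits gives a NOR gate, and errors do not accumulate. A circuit layer with $s'$ gates uses $\tilde O(1+s'/p)$ blocks.

*Reading examples.* Request the learner's sample $E$, and assume (G3). Fix a bin and a property of the form "bit $i$ of the labeled example equals $j$."

For each $x$, choose a zero-sum vector $\chi_x$ with entries in $\{\pm1,\pm2\}$ on the labels that give this property, and $0$ elsewhere. This is possible because the number of such labels is never one. With independent random signs, form $t=\sum_x\pm\langle\chi_x,\xi_x\rangle$ over the bin's sensors tagged for $E$.

This is an integer with $|t|\le2L$. It vanishes if no example in the bin has the property, and otherwise it is nonzero with probability at least $1/2$. Repeat $L$ times and apply (6) to the sum of all the numbers $\mathsf r(t)+\mathsf r(-t)$. With overwhelming probability, every property is decided correctly in every bin.

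A bin holds exactly one example precisely when each bit position shows exactly one value. We keep these bins and blank the others, obtaining a listing of $E$.

*Output.* Run the learner. If $z_{x,i}$ represents bit $i$ of its prediction at $x$, and $c_i$ is bit $i$ of label $c$, set

$$o_{x,c}=\sum_i(2c_i-1)(2z_{x,i}-\kappa).$$

The predicted label wins by at least $1$.

The program has depth $O(D+\log p)$ and $\tilde O(D+s/p)$ blocks, and its coefficient sums are below $p^5$. Hence $\rho=\tilde O((n+D+s/p)/m)$. If $\rho>1/2$, the theorem is trivial. Otherwise apply Lemma 9, and count all non-ordinary inputs as errors. ∎

*Proof of Corollary 2.* (a) Sort the listing, remove repetitions, shuffle it, and give the algorithm as many examples as it needs. For a suitable $n=\mathrm{poly}(d)$, these are within total variation $\mathrm{poly}(d)2^{-d}$ of independent examples. Evaluate the hypothesis on all inputs in parallel. This gives $D=\mathrm{poly}(d)$ and $s=2^d\mathrm{poly}(d)$, while $p=2^d$.

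(b) Take $n=p\log^2p$. Over $\mathbb F_p$, consider the equations $\alpha_a+\beta_b=\gamma_{y(a,b)}$ for $(a,b)\in E$. For the analysis, identify all symbols with their true residues. We claim that with overwhelming probability the only solutions are the affine ones,

$$(\alpha_a,\beta_b,\gamma_c)=(ta+u,\ tb+v,\ tc+u+v).$$

A union bound over the $p^{3p}$ assignments excludes all those violating at least $1/40$ of the full table. For any other assignment, choose a row $a_0$ and a column $b_0$ with violation rates below $1/40$. The function $F(c)=\gamma_{c+a_0+b_0}-\alpha_{a_0}-\beta_{b_0}$ then fails additivity on at most $3/40$ of all pairs.

A function failing additivity on a fraction $\iota<1/6$ of pairs differs from a homomorphism on at most a fraction $2\iota$ of points (Blum et al., 1993). So our assignment differs from an affine solution in $j\le(6+7+7)p/40=p/2$ variables. Subtract that solution. An assignment with support size $1\le j\le p/2$ violates at least $j(p-j)\ge jp/2$ equations, and there are at most $(3p^2)^j$ such assignments. Another union bound proves the claim.

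Fix two row variables to $0$ and $1$, and one column variable to $0$. The resulting system $Az=w$ has a unique solution, and its $\gamma$ is injective. For a uniformly random diagonal matrix $H$, Cauchy–Binet shows that $\det(A^\top HA)$ is a nonzero multilinear polynomial of degree $3p$ in the entries of $H$. It is therefore nonzero with probability at least $(1-1/p)^{3p}\ge1/64$.

Wiedemann's (1986) algorithm solves a nonsingular system of order $3p$ with $O(p)$ matrix–vector products and $O(p)$ inner products and vector updates. It succeeds with probability $\prod_f(1-p^{-\deg f})\ge1/64$, where $f$ ranges over the irreducible factors of the relevant minimal polynomial. Apply it to $A^\top HAz=A^\top Hw$. Since $A$ has $\tilde O(p)$ nonzero entries, sorting networks and segmented prefix sums implement each step in size $\tilde O(p)$ and depth $\tilde O(1)$.

Run $L$ trials and keep a verified solution. Then recover the table by sorting the sums $\alpha_a+\beta_b$ together with the $\gamma_c$. Theorem 12 applies with $s=\tilde O(p^2)$ and $D=\tilde O(p)$.

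Finally, compose the model with independent uniform permutations of rows, columns and labels. Its law becomes invariant, and the guarantee persists because it holds for every relabeling. ∎

### C.2 Scalar kernels

Fix $0<\epsilon\le1/20$ and put $W=\lceil p^\epsilon\rceil$. From now on, constants may depend on $\epsilon$. A *threshold gate* tests whether a signed sum of at most $W$ bits reaches a given integer.

**Definition 13.** A *class lister* for a family of balanced tables is a random threshold circuit with the following guarantee. Fix a table in the family, a set $\mathcal A$ of at least $3p/4$ classes, and $c\in\mathcal A$. Let $E$ be a sample of expected size $n\ge\log^2p$. The circuit receives a name for $c$ and a listing of the examples in $E$ whose labels lie in $\mathcal A$.

With probability at least $1-p^{-3}$ over $E$ and the circuit, it outputs the $p$ members of class $c$. It does so for every such listing and every injective naming of labels by strings of length $\lceil5\log_2p\rceil$. Its size counts inputs and outputs, so it is at least $\max(n',p)$.

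**Theorem 14.** *Suppose a family has a class lister of size $s$ and depth $D$, and $W^7s\le m\le p^2/2$. There is a random linear probe with $O(p^2)$ features such that, for every table in the family and every $\lambda\le p^{-C_\epsilon D^2}$,*

$$\mathbb E\sup_{t\ge\lambda^{-2}}\mathrm{err}(\theta_t)=\tilde O(1/W).$$

We need one circuit primitive. A *lookup* receives key–value pairs and query keys. For each query it returns a matching value, or a blank if there is none.

**Lemma 15.** *A lookup on $r\le p^3$ words of $O(\log p)$ bits has a threshold circuit of constant depth and size $\tilde O(rW)$.*

*Proof.* Up to $W$ words can be sorted in constant depth with $\tilde O(W)$ gates per word: compare all pairs, count ranks, and select.

Columnsort (Leighton, 1985) sorts a $u\times v$ array with $v\mid u$ and $u\ge2(v-1)^2$. It uses four rounds of sorting at most $v+1$ columns of length $u$, separated by fixed rearrangements. After padding to a power of two, this reduces sorting $r$ words to sorting lists of length $O(r^{2/3})$. A constant number of recursions reaches length $W$.

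For a lookup, sort by key with pairs before queries. In round $i=0,1,\dots$, each unanswered entry inspects the entries $jW^i$ positions earlier, for $1\le j<W$, and copies the first answer with its key. After $\lceil\log_Wr\rceil$ rounds every answerable query is answered. Sort back to the original order. ∎

*Proof of Theorem 14.* The classes will act as processors that all run the same circuit. All vectors are taken modulo $\mathbf1$, which affects neither a scalar program nor its predictions.

**Step 1: teams.** Put $k=p/W^3$ and $T=W^3\lceil\log^2p\rceil$. Request the lister's sample $E$. For each $i\le T$, also request samples of rates $1/(5p)$ and $k/p^2$, with label-count vectors $N^i$ and $\omega^i$.

Team $i$ has its own blocks and uses the mask $N^i$. Its *workers* are the classes $c\in\mathcal A^i$ with $\omega^i_c\ge1$. All these counts are independent binomials. By Chernoff and union bounds, the following hold with overwhelming probability:

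- every mask has entries at most $L$ and support size in $[p/8,p/4]$;
- $\|\omega^i\|_1\le2k$ for every $i$, and $\sum_i\omega^i_c\le L$ for every $c$;
- every class is a worker in some team;
- the strings $\mathrm{id}(c)=(1[\omega^j_c\ge1])_{j\le T}$ are distinct.

Name each class by $\lceil5\log_2p\rceil$ fixed random parities of its string. The names are distinct with probability $1-O(p^{-3})$. Assume these events and (G1)–(G3). In Steps 2–4, we fix a team and drop its index.

**Step 2: local gates.** A *signal* $z$ stores one bit for each worker. On a worker whose bit is true, $z_c\in[\omega_c-\frac1{4W},\omega_c]$. Elsewhere in $\mathcal A$, $z_c$ is exactly zero. We also require $\|z\|_*\le28Lk$.

For $\|\ell\|_*=\tilde O(Wk)$, define

$$\mathsf P(\ell)=\ell+\mathsf R(-\ell),\qquad\mathsf C(\ell)=\mathsf Z\big(\mathsf P(\ell-\mathsf R(\ell-\omega))\big),$$

where the reset uses $\mu=2k$. The rectifier errors are at most $\delta=\tilde O(Wk/p)=\tilde O(W^{-2})$.

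On $\mathcal A$, Lemma 11 gives $\max(0,\ell-\delta)\le\mathsf P(\ell)\le\ell_+$. It also shows that $\ell-\mathsf R(\ell-\omega)$ is at most $\min(\omega,\ell+\delta)$, and equals $\omega$ wherever $\ell\ge\omega$.

Consequently, if each worker has either $\ell_c\ge\omega_c$ or $\ell_c\le-1$, then $\mathsf C(\ell)$ is a signal that is true in the first case and false in the second. A gate with threshold $t$, where we may assume $|t|\le W+1$, is therefore computed by

$$\mathsf C\Big(4\sum_j\pm z_j-(4t-2)\omega\Big).$$

Each worker obtains bit $j$ of its own string from $\mathsf C(2L\omega^j-\omega)$.

**Step 3: communication.** Let $w$ be an available integer vector with $\|w\|_*=\tilde O(k)$ and $\sum_c(w_c)_+\le L$. Call $c\in\mathcal A$ a *sender* if $w_c\ge1$. We show that all workers can learn whether a sender exists.

Put $z=\mathsf Z(\mathsf P(w))$, using $\mu=L$, and let $Y'$ be the last label set of this reset. Then $z\ge1/2$ on senders and $z=0$ on the rest of $\mathcal A$. On $\mathcal N$ we have $z\le0$, with $z\ge-\tilde O(1/p)$ outside $Y'$.

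With $H=100kL^2$, feed

$$\ell=Hz+\omega-6kN$$

to three separate blocks. Represent their values by $t_j=\Phi'_{Y_j}(\ell)-(\tau_j)_+\mathbf1$. On $\mathcal A$ we have $t_j\le\ell=Hz+\omega$, and $t_j\ge0$ outside $Y_j$. Since $|\tau_j|\le\|\ell\|_\infty$, it follows that $\|t_j\|_*=\tilde O(k)$.

If there is no sender, then $\sigma(0)\le2k-4k<0$ in each block. Hence $t_j=\omega$ on $\mathcal A$.

If there is a sender, use (G2) to choose $j$ with $Y_j\cap Y'=\emptyset$. On $Y_j$ we have $\ell\ge-1-6kL$, so

$$\sigma(L)\ge H/2-L-L(1+6kL+L)>0.$$

Thus $\tau_j>L\ge\max_c\omega_c$, which gives $t_j\le Hz$ on $\mathcal A$.

On $\mathcal A$, the vector $4\sum_{j=1}^3(t_j-Hz)-10\omega$ therefore equals $2\omega$ if there is no sender, and is at most $-2\omega$ otherwise. Applying $\mathsf C$ gives the required signal.

**Step 4: running the lister.** For each bin, input bit position and bit value, apply Step 3 to the label counts of the matching examples. The workers learn whether the bin has exactly one example labeled in $\mathcal A$, and if so, what its input is.

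Let $w$ count all labels in the bin. Applying Step 3 to $w-L\omega^j$ reveals bit $j$ of the string of that example's label. Constant-depth trees of parity circuits convert strings to names, using $\tilde O(T)$ threshold gates per name.

Every worker now holds its own name and a listing as in Definition 13. Since $\mathcal A$ is independent of $E$, all workers in all teams list their classes correctly, except with probability $O(T/p^2)$.

**Step 5: output.** Each worker stores its class in a Bloom filter (Bloom, 1970). Let $P\in[pW,2pW)$ be a power of two, and put $J=4L^2$. Choose independent uniform affine maps $\mathsf h_1,\dots,\mathsf h_J$ over $\mathbb F_2$ from input codes to strings of length $\log_2P$. The values of each map are three-wise independent.

By Lemma 15, worker $c$ can compute, for every $j$ and $v$, whether $v\in\mathsf h_j(y^{-1}(c))$. Pass each of these signals through a further reset with $\mu=5Lk/W$. Call the result $z^i_{j,v}$ for team $i$, and call its last block an *output block*. Output blocks feed no other block. Set

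$$o_x=\sum_{i\le T}\sum_{j\le J}z^i_{j,\mathsf h_j(x)}.\tag{7}$$

Fix $x$. We claim that the following hold except with probability $\tilde O(W^7/p)$.

- *Each signal in (7) is true for at most $5k/W$ workers, so Lemma 11(b) applies to its reset.* The number of other inputs that collide with $x$ and have a worker's label has mean and variance at most $2k/W$. Apply Chebyshev's inequality and a union bound over $(i,j)$.
- *The label $y(x)$ is in none of these $TJ$ output blocks' label sets.* The failure probability is $\tilde O(T/p)$.
- *Every wrong class collides with $x$ under at most $L$ of the maps.* These collisions are independent across maps and have probability at most $1/W$ each.

On this event, a wrong class $c$ has score at most $L\sum_i\omega^i_c\le L^2$. The true class receives at least $J/2=2L^2$ from a team in which it is a worker. The teams that mask it subtract at most $TJ\cdot\tilde O(k/(Wp))=\tilde O(1/W)$. So it wins by at least $1$.

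**Step 6: size.** Each team uses $\tilde O(s+n'T+pW^2)=\tilde O(W^3s)$ blocks. Thus $B=\tilde O(W^6s)$ and $\rho=\tilde O(1/W)$. The program is scalar, has depth $O(D)$, and has coefficient sums below $p^5$. The model (4) has one feature per input and one per block. Lemma 9 now proves the theorem. ∎

### C.3 Group tables

*Proof of Corollary 4.* We construct a constant-depth class lister with $n=Wp^{3/2}$ and $s=\tilde O(W^3p^{3/2})$. For the analysis, identify rows, columns and labels with group elements. The circuit will only test symbols for equality. It uses the fact that the *shift* $(a,b)\mapsto(at,t^{-1}b)$ preserves labels.

*Computing a random shift.* Fix a row $a_0$ and choose a uniform row $a_1$, so that $t=a_0^{-1}a_1$ is uniform. Start with the known pair $(a_0,a_0t)$.

Suppose $(a,at)$ is known and $(a,b)$ is a listed example. Looking up an example in row $at$ with the same label reveals $(b,t^{-1}b)$, provided that example is listed. Symmetrically, a known column pair reveals row pairs. One round of these deductions, over all examples in parallel, takes $O(1)$ lookups of size $O(n')$.

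We show that a constant number of rounds suffices. We may assume that $E$ contains two independent samples $E',E''$ of rate $W/(2\sqrt p)$. Join row $a$ to column $b$ when

$$ab\in\mathcal A,\qquad(a,b)\in E',\qquad(at,t^{-1}b)\in E''.$$

Each vertex has at least $3p/4$ possible edges, and these appear independently with probability $W^2/(4p)$.

Take $j$ vertices on one side and $\lfloor\min(Wj,p/2)\rfloor$ on the other. The second set contains all neighbors of the first with probability at most $e^{-jW^2/16}$. There are at most $2p^{j+Wj}$ such choices. So, with overwhelming probability, every nonempty set $U$ on one side has more than $\min(W|U|,p/2)$ neighbors.

Put $r=\lceil1/\epsilon\rceil$. From any vertex, walks of any given length at least $r$ reach more than half of one side. Any two vertices are therefore joined by a walk of length $2r$ or $2r+1$. After this many rounds, the circuit knows both maps $a\mapsto at$ and $b\mapsto t^{-1}b$.

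*Listing a class.* With overwhelming probability, the requested class has an example in $E$. Let $U$ be the set of rows in which its cell is known, stored in an array of length $p$. Apply $W$ fresh shifts to the known cells, replacing $U$ by $\bigcup_iUt_i$. This takes $O(1)$ lookups of size $O(pW)$.

While the partial union has size at most $p/4$, the next translate overlaps it in at most $|U|/4$ rows in expectation. It thus adds at least $|U|/2$ rows with probability at least $1/2$. With overwhelming probability, the new set has size at least $\min(W|U|/8,p/4)$. After $2r$ repetitions it has size at least $p/4$. One more repetition misses each row with probability at most $(3/4)^W$.

The circuit computes $O(W)$ shifts, each with $\tilde O(nW)$ gates, so it has the stated size. It does not depend on the group or the labeling. Apply Theorem 14 with $\epsilon=\alpha/12$, and compose the feature map with independent uniform row and column permutations. ∎

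## D Memorization and Kernel Lower Bounds

*Proof of Theorem 5.* For $t\le\lambda^{-1/2}$, all logits have absolute value at most $R\lambda^{1/2}$. Every softmax vector is therefore within $O(R\lambda^{1/2})$ of uniform. Summing the updates shows that, up to a positive factor and a multiple of $\mathbf1$,

$$f(\theta_t;x)=\sum_{x'\in S}K(x,x')e_{y(x')}+O(p^2R^3\lambda^{1/2}).\tag{8}$$

The error term is $o(1)$.

The input $x$ is ordinary with probability $1-\tilde O(1/W)$. In that case, (4) and (7) give $K(x,x)\ge M^{2\Delta+2}$ and $|K(x,x')|\le TJM^{2\Delta}$ for $x'\ne x$. If $x\in S$, its own term dominates (8).

Now let $x\notin S$. If $x'$ is ordinary and shares a hash value with $x$, then $K(x,x')\ge1$. If $x'$ belongs to one of the output blocks of $x$, then $K(x,x')<0$. For every other $x'$ the kernel vanishes.

Another member of class $y(x)$ shares a hash value with $x$ with probability at most $J/W$. Outside this event, the true class has score at most $o(1)$ in (8).

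By Chebyshev's inequality, $\Omega(p/W)$ other inputs collide with $x$ under $\mathsf h_1$, except with probability $O(W/p)$. Since $qp/W\ge W^6$, one of them is an ordinary training point with overwhelming probability. Condition on the set of ordinary training points, and choose the first such input. Its label occurs in an output block of $x$ with probability $\tilde O(T/p)$. Otherwise that label has score at least $1-o(1)$, so $x$ is misclassified. ∎

*Proof of Proposition 6.* (a) Inequality (47) of Mohamadi et al. (2023) states that a uniform permutation matrix has expected squared distance at least $p-1-r/(p-1)$ from any fixed $r$-dimensional subspace of $\mathbb R^{p\times p}$.

Undo the random row and column permutations in the feature map. The permuted training set is independent of those permutations. Conditional on it and on the original features, each logit lies in a fixed space of dimension at most $|S|$, while each class indicator is a uniform permutation matrix. Sum the inequality over the $p$ classes and divide by $p^2$.

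(b) Here $|X|=p=2^d$. The kernel span has dimension at most $p|S|$ and is independent of the target. Centering each output vector can only decrease distances. The centered one-hot target has squared norm $p-1$. Its labels are uniform and pairwise independent, so its second-moment matrix is at most $I/p$. Its expected squared projection onto the centered span is therefore at most $m$. Dividing $p-1-m$ by $p$ gives the claim. ∎
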